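# Binary Kernel Logistic Regression: a sharp linear rate for the second-order decomposition algorithm, with or without auxiliary bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel logistic regression (KLR) can be trained by applying Sequential Minimal Optimization (SMO) to a dual problem whose curvature is unbounded near the boundary. Consolo, Manno and Amaldi proved that SMO with second-order working set selection converges asymptotically when auxiliary bounds keep the variables at distance $\gamma>0$ from that boundary. In this work, we give an iteration bound for the same algorithm that stays bounded as $\gamma\to0$ and also holds for $\gamma=0$. Consider $N$ data points of diameter $D$ in feature space, a regularization parameter $C$, and $\gamma D^2\le1$. After an initial phase of quasi-polynomial length, each further digit of accuracy costs $O(N+CD^2N^2)$ iterations, however close the solution is to the boundary. No nondegeneracy assumption is needed. A matching lower bound shows that the order $CD^2N^2$ cannot be improved. We also exhibit three data points on which first-order selection needs exponentially many iterations in $D$.

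## 1. Introduction

Kernel logistic regression is a nonlinear classification method which returns class probabilities as well as labels. Its dual training problem resembles that of a Support Vector Machine (SVM), so it can be solved by SMO-type algorithms, which update two variables at a time [2].

Consolo, Manno and Amaldi [1] recently introduced a sparsity-inducing version of this problem and adapted to it the second-order working set selection (WSS) of Fan, Chen and Lin [3]. Their main result [1, Proposition 2] is that the iterates converge to the optimal solution when the dual variables are restricted to $[\gamma,C-\gamma]$ with $\gamma>0$. It gives no rate.

The obstacle to a useful rate is the entropy term in the dual objective, whose curvature varies by a factor of order $C/\gamma$. This factor reaches $10^9$ in the experiments of [1]. It cannot be dismissed as a feature of remote parts of the feasible set, since a sparse model is precisely one with many variables near zero. An analysis based on a Lipschitz constant of the gradient inherits this factor, and gives nothing for $\gamma=0$.

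In this work, we show that the second-order WSS removes this factor from the linear rate. We determine the worst-case order of that rate, and we bound the initial phase independently of $\gamma$. We also show that no such result holds for the first-order rule. This gives a theoretical reason to prefer second-order selection, whose advantage was observed empirically in [1].

Section 2 recalls the formulation and discusses previous work. Section 3 describes the algorithm and states the main result, which is proved in Appendix A. Section 4 presents two lower bounds, proved in Appendix B. Section 5 concludes.

## 2. Binary KLR and previous work on decomposition algorithms

### 2.1. Training formulation

We are given $N\ge2$ feature vectors $z_s$, with positive semidefinite kernel matrix $K_{rs}=z_r\cdot z_s$, and labels $y_s\in\{-1,1\}$. Let $\omega=\sum_s\alpha_sy_sz_s$ and $G(x)=x\log x+(1-x)\log(1-x)$. For $C>0$, $\lambda\in\mathbb R$ and $0\le\gamma<C/2$, the training problem is

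$$
\min_\alpha\ f(\alpha)=\tfrac12\|\omega\|^2+C\sum_sG(\alpha_s/C)-\lambda\sum_s\alpha_s
\quad\text{s.t.}\quad \sum_sy_s\alpha_s=0,\quad \gamma\le\alpha_s\le C-\gamma. \tag{1}
$$

The case $\gamma>0$ is the bounded formulation of [1], and $\gamma=\lambda=0$ is the classical dual of [2]. We assume that (1) has a feasible point in $(0,C)^N$, and denote its unique optimal solution by $\alpha^*$.

It is convenient to set $x_s=\alpha_s/C$ if $y_s=1$, and $x_s=1-\alpha_s/C$ if $y_s=-1$. Put $F(x)=f(\alpha)/C$ and $\delta=\gamma/C$. The constraints then fix $\sum_sx_s$ and require $\delta\le x_s\le1-\delta$. Up to a term common to all indices, the partial derivatives of $F$ are

$$
g_s=v_s+u_s,\qquad v_s=\log\frac{x_s}{1-x_s},\qquad u_s=\omega\cdot(z_s-z_1)-\lambda y_s .
$$

We call $v_s$ the *logit* of $x_s$. Let $I_{\rm up}=\{s:x_s<1-\delta\}$ and $I_{\rm low}=\{s:x_s>\delta\}$. A feasible point in $(0,1)^N$ is optimal if and only if its *violation*

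$$
V=\max_{s\in I_{\rm low}}g_s-\min_{s\in I_{\rm up}}g_s
$$

is nonpositive. The usual stopping criterion is $V\le\tau$.

### 2.2. Previous work on convergence

For KLR, Keerthi et al. [2] proved asymptotic convergence of SMO with first-order selection. The proof in [1] for second-order selection adapts the SVM analysis of Chen, Fan and Lin [4]. It compares the selected pair with the maximal violating pair (MVP), through a constant that vanishes with $\gamma$.

More is known for quadratic objectives. Asymptotic linear convergence holds under positive definiteness and nondegeneracy [3, 4]. List and Simon [5] obtained $O(\log(1/\epsilon))$ iterations for strictly convex quadratic problems, under both selection rules. Polynomial bounds are available for other rules, based on rate certifying pairs [6].

For objectives with Lipschitz gradient, linear rates for other two-coordinate or block rules appear in [7, 8] and, recently, in [9]. Applied to (1), their smoothness constants grow with $C/\gamma$. Ramesh et al. [8] also point out that a single step of the second-order rule may make negligible progress.

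Without an intercept, the equality constraint disappears and variables can be updated one at a time [10]. Random selection then has a linear rate that needs no upper bound on the dual curvature [11]. We are not aware of a result of this kind for the algorithm of [1].

## 3. The rate of the decomposition method

### 3.1. The SMO-type algorithm based on second-order information

Define

$$
h_s=\frac1{x_s(1-x_s)}\ge4,\qquad \eta_{rs}=C\|z_r-z_s\|^2,\qquad q_{rs}=\eta_{rs}+h_r+h_s .
$$

In these variables, the algorithm of [1] reads as follows.

> **SMO Algorithm.** Start from a feasible $x^0\in(0,1)^N$. While $V>0$:
>
> 1. Select a *first index* $i$ minimizing $g_i$ over $I_{\rm up}$.
> 2. Select a *second index* $j$ maximizing $(g_j-g_i)^2/q_{ij}$ over all $j\in I_{\rm low}$ with $g_j>g_i$.
> 3. Replace $(x_i,x_j)$ by $(x_i+t,x_j-t)$, where $t$ minimizes $F$ subject to feasibility.

Ties may be broken arbitrarily. If the algorithm stops, we extend the sequence by its last term. The iterates stay in $(0,1)^N$ even for $\gamma=0$, because $G'$ is infinite at $0$ and $1$.

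### 3.2. The convergence result

Let $D=\max_{r,s}\|z_r-z_s\|$, $\kappa=CD^2$ and $\Lambda_0=\max_s|v_s^0|$. Set

$$
S=N+\kappa+|\lambda|+\Lambda_0,\qquad 
\Lambda=\min\{S^3,\log(C/\gamma)\},\qquad 
T=N(1+N\kappa)\sqrt{1+\gamma D^2},
$$

with $\Lambda=S^3$ when $\gamma=0$.

**Proposition 1.** *There is an absolute constant $c$ with the following property. For every instance of (1), every sequence generated by the SMO Algorithm satisfies, with $B=S^{\,c\log(2+\Lambda)}$:*

*(i) for all $k\ge B$,*

$$
\frac2C\|\alpha^k-\alpha^*\|^2\le f(\alpha^k)-f(\alpha^*)\le C\exp\Big(-\frac{k-B}{cT}\Big);
$$

*(ii) for every $\tau\in(0,1]$, the criterion $V\le\tau$ is met within $B+cT\log(1/\tau)$ iterations.*

*If $\gamma>0$, both statements also hold with $B=S^c(C/\gamma)^2$.*

Proposition 1 contains [1, Proposition 2] and extends it to $\gamma=0$. For the Gaussian kernel $D^2\le2$, so the factor $\sqrt{1+\gamma D^2}$ is essentially one at the value $\gamma=10^{-5}$ used in [1]. Whenever $\gamma D^2\le1$, the number of iterations is at most

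$$
\exp\big(O(\log^2S)\big)+O\big((N+CD^2N^2)\log(1/\tau)\big).
$$

Neither term involves $\gamma$. The second is also independent of $\lambda$, of the starting point and of the position of $\alpha^*$.

The proof has two parts. While the curvatures $h_s$ are nearly constant, the second-order rule prevents a variable of large curvature from repeatedly relaying tiny amounts between two others. This gives the rate. We then bound how often the curvatures can change, by a recursion in which the scale of the gradient differences doubles at each level. This gives $B$.

## 4. Worst-case instances

The first lower bound shows that the order of $T$ is exact.

**Proposition 2.** *Let $N$ be a positive multiple of $8$ and $C\ge5000$. There are an instance of (1) with $D^2=264$, $\lambda>0$ and $\gamma=0$, and a starting point, such that the SMO Algorithm satisfies, under any tie-breaking rule,*

$$
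f(\alpha^k)-f(\alpha^*)\ge10^{-5}\,C\exp\Big(-\frac{160\,k}{CN^2}\Big)\qquad\text{for all }k\ge0 .
$$

Since this holds for all $k$, the order $\kappa N^2$ cannot be reduced by allowing a longer initial phase.

The second lower bound concerns the MVP rule, in which Step 2 simply maximizes $g_j$ over $I_{\rm low}$.

**Proposition 3.** *Let $R\ge100$, $z=(R,1,0)$, $y=(1,1,-1)$, $C=1$, $\lambda=0$ and $0\le\gamma\le e^{-3R}$. There is a starting point with $\Lambda_0=O(R)$ from which the MVP rule, with ties broken by smallest index, satisfies*

$$
V_k\ge0.04\,(1-e^{-R/5})^k\qquad\text{for all }k\ge0 .
$$

On these three scalar data points, the MVP rule needs at least $e^{R/5}/2$ iterations to reach $V\le0.02$. By Proposition 1, the second-order rule needs at most $\exp(O(\log^2R))$. The statement concerns the plain rule, without the special treatment of near-boundary variables used in the implementation of [2].

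## 5. Concluding remarks

We showed that the second-order decomposition algorithm for binary KLR needs no auxiliary bounds in order to converge. Its worst-case asymptotic cost per digit is of order $CD^2N^2$ when $CD^2$ exceeds an absolute constant and $\gamma D^2\le1$. The corresponding cost for the first-order rule can be exponential in $D$.

The results assume exact solution of the one-dimensional subproblems, and we have not optimized the constants. We do not claim that the bound on the initial phase is sharp. Whether it can be made polynomial in $S$, uniformly in $\gamma$, remains open.

## References

[1] A. Consolo, A. Manno, E. Amaldi, Binary kernel logistic regression: a sparsity-inducing formulation and a convergent decomposition training algorithm, arXiv:2512.19440.

[2] S. S. Keerthi, K. Duan, S. K. Shevade, A. N. Poo, A fast dual algorithm for kernel logistic regression, Mach. Learn. 61 (2005) 151–165.

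[3] R.-E. Fan, P.-H. Chen, C.-J. Lin, Working set selection using second order information for training support vector machines, J. Mach. Learn. Res. 6 (2005) 1889–1918.

[4] P.-H. Chen, R.-E. Fan, C.-J. Lin, A study on SMO-type decomposition methods for support vector machines, IEEE Trans. Neural Netw. 17 (2006) 893–908.

[5] N. List, H. U. Simon, SVM-optimization and steepest-descent line search, COLT 2009.

[6] N. List, H. U. Simon, General polynomial time decomposition algorithms, J. Mach. Learn. Res. 8 (2007) 303–321.

[7] P. Tseng, S. Yun, Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization, J. Optim. Theory Appl. 140 (2009) 513–535.

[8] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, J. She, Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm, arXiv:2307.01169.

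[9] J. Lee, S. Yun, Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth, arXiv:2612.43460.

[10] H.-F. Yu, F.-L. Huang, C.-J. Lin, Dual coordinate descent methods for logistic regression and maximum entropy models, Mach. Learn. 85 (2011) 41–75.

[11] S. Shalev-Shwartz, T. Zhang, Stochastic dual coordinate ascent methods for regularized loss minimization, J. Mach. Learn. Res. 14 (2013) 567–599.

[12] S. Lacoste-Julien, M. Jaggi, On the global linear convergence of Frank–Wolfe optimization variants, NeurIPS 2015.

## Appendix A. Convergence analysis

The analysis borrows three ideas: the sufficient decrease inequality of [1, 2], the counting of boundary steps through index sets as in [4], and the separation of productive steps from the others as in [5, 12]. All estimates are proved below, and $O(\cdot)$ hides only absolute constants.

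We may assume that $x^0$ is not optimal. Then $I_{\rm up}$ and $I_{\rm low}$ are nonempty at every iterate.

### A.1. Some properties of the iterates

Let $\sigma(v)=1/(1+e^{-v})$, so that $x_s=\sigma(v_s)$, and put $w_s=1/h_s=\sigma'(v_s)$. Since $|(\log\sigma')'|\le1$,

$$
\sigma'(v')\le e^{|v'-v|}\sigma'(v)\qquad\text{for all }v,v'. \tag{A.1}
$$

Step $k$ leads from $x^k$ to $x^{k+1}$. An *interval* $[k_0,k_1]$ consists of the iterates $x^{k_0},\dots,x^{k_1}$ and the steps between them. We omit the index $k$ when it is clear. Define

$$
m_k=\min_{s\in I_{\rm up}}g_s^k,\qquad H_s^k=g_s^k-m_k,\qquad d_k=H_j^k,\qquad \Delta_k=F(x^k)-F(x^{k+1}),
$$

$$
a_k^+=v_i^{k+1}-v_i^k,\qquad a_k^-=v_j^k-v_j^{k+1},\qquad p_k=t_k\sqrt{\kappa\eta_{ij}}\le\kappa t_k,\qquad P_k=\sum_{l<k}p_l .
$$

A step adds $Ct(z_i-z_j)$ to $\omega$, and the line search does not pass the unconstrained minimizer. Hence

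$$
|u_s^{k+1}-u_s^k|\le p_k,\qquad g_j^{k+1}-g_i^{k+1}=d-a^+-a^--\eta_{ij}t\ge0 . \tag{A.2}
$$

The last quantity is zero unless $x_i$ or $x_j$ reaches an auxiliary bound. Only $j$ can enter $I_{\rm up}$, and only $i$ can enter $I_{\rm low}$. It follows that $m_{k+1}\ge m_k-p_k$. Thus $\mu_k=m_k+P_k$ is nondecreasing, and

$$
H_s^{k+1}\le H_s^k+(v_s^{k+1}-v_s^k)+2p_k . \tag{A.3}
$$

The choice of the second index gives

$$
\frac{d^2}{q_{ij}}\ge\frac{(H_s)_+^2}{h_i+h_s+\kappa}\qquad\text{for all }s\in I_{\rm low}. \tag{A.4}
$$

Let $x$ be an iterate, $x'$ a feasible point, and $\bar h_s\ge4$ a lower bound on $G''$ between $x_s$ and $x_s'$. Since $\sum_s(x'_s-x_s)=0$,

$$
F(x')\ge F(x)+\sum_s\big[H_s(x_s'-x_s)+\tfrac12\bar h_s(x_s'-x_s)^2\big].
$$

If $x_s'>x_s$, then $s\in I_{\rm up}$ and the corresponding term is nonnegative. Minimizing the other terms yields

$$
F(x)-F(x')\le\sum_{s:\,x_s'<x_s}\frac{(H_s)_+^2}{2\bar h_s}\le\frac{NV_+^2}8 . \tag{A.5}
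$$

Finally, $G''\ge4$ and the optimality of $t_k$ and of $x^*$ give

$$
\Delta_k\ge4t_k^2,\qquad F(x)-F(x^*)\ge2\|x-x^*\|^2+\frac{\|\omega-\omega^*\|^2}{2C}. \tag{A.6}
$$

**Lemma 1.** *For all indices and iterations, $|v_s^k|\le\Lambda$ and $|g_s^k-g_r^l|\le\bar V:=3S^3$.*

*Proof.* By feasibility, $\omega=\sum_s\alpha_sy_s(z_s-z_1)$. Hence $|u_s|\le U/2$, where $U=2(N\kappa+|\lambda|)$. By (A.2), $v_j^{k+1}\ge v_i^{k+1}-U$. As $\log\sigma$ is increasing and $1$-Lipschitz, $x_j^{k+1}\ge e^{-U}x_i^{k+1}$, that is,

$$
x_j^{k+1}\ge\theta(x_i^k+x_j^k),\qquad \theta=1/(1+e^U).
$$

We claim that $\sum_{s\in A}x_s^k\ge\theta^{N-|A|}\min_sx_s^0$ for every nonempty index set $A$. This sum decreases only if $j\in A$ and $i\notin A$. In that case its new value is at least $\theta$ times the old sum over $A\cup\{i\}$, so the claim follows by induction on $k$.

The same argument applies to $1-x$, with $i$ and $j$ exchanged. Taking singletons gives $|v_s^k|\le\Lambda_0+N(U+1)\le S^3$. Feasibility gives $|v_s^k|\le\log(C/\gamma)$ when $\gamma>0$. Lastly, $|g_s^k|\le S^3+S^2\le\bar V/2$. ∎

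In particular, $h_s\le4e^\Lambda$ and $q_{rs}\le Q:=\kappa+8e^\Lambda$ on the convex hull of the iterates.

### A.2. Intervals of nearly constant curvature

An interval is *stable* if, on it, each logit stays within a range of length $1/10$.

**Lemma 2.** *Let $[k_0,k_1]$ be stable, and let $\epsilon,\tau\in(0,1]$.*

*(a) At most $O(T\log(S/\epsilon))$ of its steps satisfy $F(x^k)-F(x^{k_1})\ge\epsilon$.*

*(b) If $V_k>\tau$ for $k_0\le k<k_1$, then $k_1-k_0=O\big(T(\Lambda+\log(S/\tau))\big)$.*

*Proof.* Put

$$
E_k=F(x^k)-F(x^{k_1}),\quad \nu_k=\sqrt{E_k/N},\quad \Gamma=1+N\kappa,\quad \vartheta=\sqrt{1+\gamma D^2},\quad \mathcal L=\log(N\bar V^2/\epsilon).
$$

The steps with $E_k\ge\epsilon$ form an initial segment $\mathcal K$. We have $\Delta_k/E_k\le\log(E_k/E_{k+1})$ for all of them but the last, for which $\Delta_k/E_k\le1$. Since $E_{k_0}\le N\bar V^2/8$ by (A.5),

$$
\sum_{k\in\mathcal K}\Delta_k/E_k\le\mathcal L. \tag{A.7}
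$$

Let $\bar h_s$ be the minimum of $G''$ between the extreme values of $x_s$ on the interval. By (A.1), $G''\le\varrho\bar h_s$ there, with $\varrho=1.11$. Along a step, the second derivative of $F$ lies in $[\bar q,\varrho\bar q]$, where $\bar q=\eta_{ij}+\bar h_i+\bar h_j$. Moreover $\bar qt\le d$, so

$$
\Delta_k\ge dt-\varrho\bar qt^2/2\ge dt/3. \tag{A.8}
$$

*Step 1: a comparison index.* Apply (A.5) with $x'=x^{k_1}$. At each step there is an index $\hat s$ with $x_{\hat s}^{k_1}<x_{\hat s}^k$ whose values $\hat H=H_{\hat s}^k$ and $\hat h=h_{\hat s}^k$ satisfy

$$
\hat H\ge\nu_k\sqrt{\hat h}\ge2\nu_k. \tag{A.9}
$$

This index belongs to $I_{\rm low}$ at time $k$ and to $I_{\rm up}$ at time $k_1$. From (A.4) and $\eta_{ij}\le\kappa$,

$$
\kappa d^2\ge\hat H^2\,\frac{\kappa(h_i+\eta_{ij})}{h_i+\hat h+\kappa}
\ge\eta_{ij}\hat H^2\,\frac{h_i+\kappa}{h_i+\kappa+\hat h}
\ge\frac{\eta_{ij}\hat H^2}{\hat h}\ge\eta_{ij}\nu_k^2 .
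$$

Together with (A.8), this gives $p_k\le3\kappa\Delta_k/\nu_k$. Using (A.7) and $\Delta_l/\sqrt{E_l}\le2(\sqrt{E_l}-\sqrt{E_{l+1}})$, we obtain

$$
\sum_{k\in\mathcal K}p_k/\nu_k\le3\kappa N\mathcal L,\qquad P_{k_1}-P_k\le6\kappa N\nu_k. \tag{A.10}
$$

Also $g_{\hat s}^k\ge g_{\hat s}^{k_1}-(P_{k_1}-P_k)$ and $g_{\hat s}^{k_1}\ge m_{k_1}$. Therefore $\mu_{k_1}-\mu_k\le\hat H+2(P_{k_1}-P_k)$. The positive, nonincreasing quantity $Y_k=\mu_{k_1}-\mu_k+\Gamma\nu_k$ thus satisfies

$$
Y_k\le\hat H+13\Gamma\nu_k\le8\Gamma\hat H. \tag{A.11}
$$

*Step 2: classification of the steps.* Call a step *full* if $g_j^{k+1}-g_i^{k+1}\le d/2$, and *truncated* otherwise. A full step has $\varrho q_{ij}t\ge d/2$, hence

$$
t\ge\frac d{3q_{ij}},\qquad \Delta_k\ge\frac{d^2}{9q_{ij}}. \tag{A.12}
$$

Call a step *productive* if $\Delta_k\ge\nu_k^2/(18(1+\kappa))$. By (A.7), $\mathcal K$ contains $O(N\Gamma\mathcal L)$ productive steps. By (A.4), (A.9) and (A.12), every full step with $h_i\le\hat h+\kappa$ is productive. Consequently, a full nonproductive step satisfies

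$$
h_i>\hat h+\kappa,\qquad d\ge\hat H/\sqrt2\ge\nu_k . \tag{A.13}
$$

A truncated step reaches an auxiliary bound. In that case $\gamma>0$ and $h_i+h_j\ge h_{\max}/\varrho$, where $h_{\max}=1/(\delta(1-\delta))$. Since $\kappa\delta=\gamma D^2$, we have $\hat h+\kappa\le\vartheta^2h_{\max}$. Then (A.4) gives $d^2\ge\hat H^2/(1+\varrho\vartheta^2)$. In both cases, a nonproductive step satisfies

$$
d\ge\frac{\hat H}{2\vartheta}\ge\frac{Y_k}{16\vartheta\Gamma}. \tag{A.14}
$$

A *drop* is a full nonproductive step with $h_j\ge100h_i$. The remaining nonproductive steps are *ordinary*.

*Step 3: counting the drops.* Suppose that step $k$ is a drop with second index $r$. By (A.13), $h_i+\kappa\le h_r/50$. Thus $q_{ir}\le1.02h_r$, and (A.12) gives $a_k^-\ge t h_r/\varrho\ge d_k/4$.

Set $\phi_s=(1/50+\varrho\bar h_s/\bar h_r)^{1/2}$. We claim that, for $k\le l\le k_1$,

$$
H_s^l\le d_k\phi_s+2(P_l-P_k)\qquad\text{for all }s\in I_{\rm low}\text{ at time }l. \tag{A.15}
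$$

For $l=k$, this follows from (A.4). By (A.3), step $l$ preserves the bound for all indices other than its first index $i$. Let $j$ be its second index. We have $a_l^+\le\varrho\bar h_it_l$, $a_l^-\ge\bar h_jt_l$ and $a_l^++a_l^-\le H_j^l$. Hence $a_l^+\le\theta H_j^l$, with $\theta=\varrho\bar h_i/(\varrho\bar h_i+\bar h_j)$. Since $H_i^l=0$,

$$
H_i^{l+1}\le d_k\theta\phi_j+2(P_{l+1}-P_k).
$$

The arithmetic-geometric mean inequality gives $\theta^2\bar h_j\le\varrho\bar h_i/4$, so

$$
\theta^2\phi_j^2\le\frac1{50}+\frac{\varrho^2\bar h_i}{4\bar h_r}\le\phi_i^2 .
$$

This proves (A.15). When $i=r$, the same estimate gives the stronger bound $\theta\phi_j\le3/4$. Starting from $a_k^-\ge d_k/4$ and using (A.3) at the other steps, we deduce

$$
H_r^l\le\tfrac34d_k+2(P_l-P_k)\qquad\text{for }k<l\le k_1 .
$$

Let $k'$ be the next drop with second index $r$. As $d_k\ge\nu_k\ge\nu_l$ for $l\ge k$,

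$$
\log\frac{d_{k'}}{d_k}\le\log\frac34+\frac83\sum_{l=k}^{k'-1}\frac{p_l}{\nu_l}.
$$

Drops in $\mathcal K$ have $\sqrt{\epsilon/N}\le d_k\le\bar V$. Summing and using (A.10), each $r$ is the second index of $O(\Gamma\mathcal L)$ such drops. Hence $\mathcal K$ contains $O(N\Gamma\mathcal L)$ drops.

*Step 4: counting the ordinary steps.* A full ordinary step has $q_{ij}\le102h_i$, so (A.12) gives $a^+\ge d/400$.

Put $\chi=1/(10^4\vartheta\Gamma)$ and divide $\mathcal K$ into consecutive stages. A stage starting at $k'$ contains the steps $k\ge k'$ of $\mathcal K$ with $Y_k\ge(1-\chi)Y_{k'}$. Since $\Gamma\sqrt{\epsilon/N}\le Y_k\le8\Gamma\bar V$, there are $O(\vartheta\Gamma\mathcal L)$ stages. Within a stage, let

$$
J_k=\{s\in I_{\rm up}:\ g_s^k+P_k\le\mu_{k'}+\chi Y_{k'}\}.
$$

The first index always belongs to $J_k$, because $\mu_k-\mu_{k'}\le Y_{k'}-Y_k$. Only the second index can enter this set, because $g_s^k+P_k$ does not decrease for $s\ne j$.

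By (A.14), an ordinary step has $d/400>\chi Y_{k'}$. If it is full, then

$$
g_j^{k+1}+P_{k+1}\ge g_i^{k+1}+P_{k+1}\ge\mu_k+d/400,
$$

so $i,j\notin J_{k+1}$. If it is truncated, then $g_j^{k+1}+P_{k+1}\ge\mu_k+d/2$, so again $j\notin J_{k+1}$. In this case either $i$ reaches the upper bound and leaves the set, or $j$ reaches the lower bound. In the latter event $j$ lies in neither $I_{\rm low}$ nor $J_{k+1}$, so it is never selected again in the stage. That event occurs at most $N$ times.

Thus no ordinary step enlarges $J_k$, and all but at most $N$ of them shrink it. Any other step adds at most one element. The number of ordinary steps in a stage is therefore at most $2N$ plus the number of its other steps. Altogether $|\mathcal K|=O(\vartheta N\Gamma\mathcal L)$, which proves (a).

*Step 5: proof of (b).* Apply (a) with $\epsilon=\tau^2/(9Q^2)$. It remains to count the steps with $E_k<\epsilon$. By (A.4), they satisfy $d^2\ge d^2/q_{ij}\ge\tau^2/Q$. By (A.12) they are all truncated, and by (A.8) their steplengths sum to at most $\tau/(3Q^{3/2})$.

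By (A.3), a step increases each $H_s$ by at most $2Qt$. The total increase over these steps is less than $\tau/\sqrt Q$. An index selected first at one of them, when $H_s=0$, therefore cannot be selected second at a later one. Each variable thus reaches each bound at most once, and there are at most $2N$ such steps. ∎

### A.3. Counting the changes of curvature

Define

$$
L=1+\kappa,\qquad \Theta=3200L\bar V^2,\qquad \bar d=\frac1{60\sqrt L},\qquad \beta=\frac{\bar d}{100\,\Theta},\qquad b_0=\frac1{20}.
$$

Both $\Theta$ and $1/\beta$ are $S^{O(1)}$. An interval $[k_0,k_1]$ is *slow* if $\mu_{k_1}-\mu_{k_0}\le\beta$ and its steplengths sum to at most $\beta/L$. Logits of variables near the boundary can still change greatly on a slow interval.

**Lemma 3.** *By deleting $S^{O(\log(2+\Lambda))}$ steps, any slow interval can be split into stable intervals. If $\gamma>0$, deleting $S^{O(1)}/\delta$ steps also suffices.*

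*Proof.* On the slow interval, define

$$
\xi_s^k=g_s^k-m_{k_0}-(P_k-P_{k_0}),\qquad o_s^k=v_s^k-\xi_s^k,\qquad o_s=o_s^{k_0}.
$$

The following facts are immediate from (A.2) and $P_{k_1}-P_{k_0}\le\beta$.

- The sequence $o_s^k$ is nondecreasing and stays in $[o_s,o_s+2\beta]$.
- The value $\xi_s$ can increase only when $s$ is the first index. It decreases by at most $2\beta$ over any run of steps in which $s$ is not the second index.
- After each step, $\xi_j^{k+1}\ge\xi_i^{k+1}$.
- We have $|H_s^k-\xi_s^k|=|2(P_k-P_{k_0})-(\mu_k-\mu_{k_0})|\le2\beta$. In particular, a first index has $|\xi_i^k|\le2\beta$ and $v_i^k\le o_i+4\beta$.

The *peak* of step $k$ is $\xi_i^{k+1}$. A *$b$-climb* is a step with peak greater than $b$, and $\mathcal N(b)$ denotes the number of $b$-climbs in the interval. By Lemma 1, $\mathcal N(b)=0$ for $b\ge2\Lambda+1$.

*Step 1: a consequence of second-order selection.* We claim that

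$$
\xi_j^{k+1}\le4\beta\quad\Longrightarrow\quad w_r^k\le\Theta w_j^k\ \text{ for every }r\text{ with }\xi_r^k>b_0 . \tag{A.16}
$$

If $r\notin I_{\rm low}$, then $w_r$ has its smallest feasible value and there is nothing to prove. Otherwise, use (A.4) with $H_r\ge1/40$ and $h_i+h_r+\kappa\le2L\max\{h_i,h_r\}$. This gives

$$
\min\{w_i,w_r\}\le3200Ld^2\min\{w_i,w_j\}. \tag{A.17}
$$

If $d\le\bar d$, the right side is less than $\min\{w_i,w_j\}$, so $w_r\le w_j$.

If $d>\bar d$, the hypothesis gives $a^+\le8\beta$ and $a^-\ge d-8\beta\ge\bar d/2$. By (A.1),

$$
\tfrac14\bar d\,w_j\le w_j(1-e^{-a^-})\le t\le w_i(e^{a^+}-1)\le16\beta w_i .
$$

Hence $w_i>\Theta w_j$. The right side of (A.17) is at most $\Theta w_j$, and (A.16) follows.

*Step 2: climbs at one scale.* Fix $b\ge b_0$, and consider a subinterval on which $A^+=\{r:\xi_r^k>2b\}$ is constant. We show that each index $s$ is there the first index of $O(N^2\Theta)$ steps with peak in $(b,b+1]$.

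Suppose that there are $n+1\ge2$ such steps. After each of the first $n$, the value $\xi_s$ must fall to at most $2\beta$ before $s$ is next selected first. In the meantime $s$ must be selected second, and the last step $l$ at which this happens has $\xi_s^{l+1}\le4\beta$. We obtain *return times* $l_1<\dots<l_n$, with a $b$-climb of $s$ between any two of them. At each return time, $-2\beta\le\xi_s\le b+1$.

Define

$$
M_r=\sigma(o_r+b)-\sigma(o_r+4\beta),\qquad c_r^k=x_r^k-\sigma(o_r^k+b),\qquad W=10^3\Theta M_s .
$$

Thus $c_r^k>0$ if and only if $\xi_r^k>b$. At every step,

$$
c_i^k\le-M_i,\qquad c_i^{k+1}\le t-M_i,\qquad c_j^{k+1}\le c_j^k-t, \tag{A.18}
$$

and the other $c_r$ do not increase. At a $b$-climb, both $c_i^{k+1}$ and $c_j^{k+1}$ are positive.

At a return time, $[o_s+4\beta,o_s+b]$ contains a segment of length $1/40$ lying within distance $3$ of $v_s$. By (A.1), $w_s\le40e^3M_s\le10^3M_s$. Therefore (A.16) gives

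$$
w_r\le W\quad\text{at every return time, for every }r\text{ with }c_r>0. \tag{A.19}
$$

For $l_1\le k\le l_n$, let $A_k$ be the set of indices with $c_r>0$ throughout $[l_1,k]$. These sets decrease with $k$ and contain $A^+$. We establish three estimates.

(α) *If $l$ is a return time and $r\in A_l$, then $x_r$ is nonincreasing on $[l_1,l]$ and $x_r^{l_1}-x_r^l\le4W$.*

Indeed, $r$ is never selected first there. By (A.19), both end values lie within $2W$ of $\{0,1\}$. If they are near the same endpoint, they differ by at most $2W$. Otherwise their difference lies between $1-4W$ and $\beta\le1/2$, which forces $4W\ge1/2$.

(β) *Every $b$-climb in $[l_1,l_n]$ has $M_i\le t\le4We^b$.*

At time $l_1$, (A.1) and (A.19) give $c_r\le We^b$ for $r\notin A^+$. Assume inductively that $c_r^k\le4We^b$ for these indices, and consider a $b$-climb at step $k$. If $j\in A^+$, then $t\le4W$ by (α). Otherwise $t\le c_j^k\le4We^b$ by (A.18). Now $0<c_i^{k+1}\le t-M_i$ proves the estimate and preserves the induction hypothesis. Steps that are not $b$-climbs preserve it as well.

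(γ) *If $l$ is a return time and $r\notin A_l$, then $c_r^l\le10^3W$.*

We may assume $c_r^l>0$, so that $r$ has made a $b$-climb in $[l_1,l]$. If $x_r^l\le1/2$, then $c_r^l\le x_r^l\le2W$ by (A.19). Otherwise $x_r\ge1/2-\beta\ge1/3$ just before that climb, and so $\sigma(o_r+4\beta)\ge1/3$. The identity

$$
\sigma(v')-\sigma(v)=\sigma(v)(1-\sigma(v'))(e^{v'-v}-1),
$$

together with (β) and $b-4\beta\ge1/40$, yields

$$
c_r^l\le1-\sigma(o_r+b)\le\frac{3M_r}{e^{b-4\beta}-1}\le\frac{12We^b}{e^{b-4\beta}-1}\le10^3W .
$$

Now consider the potential

$$
\Phi_k=\sum_{r\in A_k}x_r^k+\sum_{r\notin A_k}(c_r^k)_+
$$

on a range where $A_k$ is constant. At a step that is not a $b$-climb, no term increases. At a $b$-climb, the term of $j$ decreases by at least $t$, and that of $i$ increases by at most $t-M_i$. Hence $\Phi$ decreases by at least $M_s$ between consecutive return times in the range.

By (α) and (γ), the values of $\Phi$ at any two such return times differ by at most $10^3NW=10^6N\Theta M_s$. The range thus contains at most $1+10^6N\Theta$ return times. Since $A_k$ takes at most $N+1$ values, $n=O(N^2\Theta)$.

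*Step 3: recursion over the scales.* The set $\{r:\xi_r>2b\}$ gains an element only at a $2b$-climb. It therefore changes in at most $N+2\mathcal N(2b)$ steps. By Step 2, the whole interval has at most $S^{O(1)}(1+\mathcal N(2b))$ steps with peak in $(b,b+1]$.

Sum this bound over the $O(1+\Lambda)$ relevant levels $b,b+1,\dots$. Since $\mathcal N$ is nonincreasing,

$$
1+\mathcal N(b)\le S^{O(1)}\big(1+\mathcal N(2b)\big)\qquad\text{for all }b\ge b_0 .
$$

After $O(\log(2+\Lambda))$ doublings, $\mathcal N$ vanishes. Hence $\mathcal N(b_0)\le S^{O(\log(2+\Lambda))}$.

If $\gamma>0$, a $b_0$-climb has $a^+\ge1/40$ and so $t\ge\delta/80$. This gives the alternative bound $\mathcal N(b_0)\le80\beta/\delta\le1/\delta$.

*Step 4: splitting the interval.* Delete the $b_0$-climbs, and consider one of the remaining intervals. There, $v_s$ is nonincreasing until the earliest step in which $s$ is the first index. From then on $\xi_s\le b_0$, and every update of $x_s$ leaves $\xi_s^{k+1}\ge\xi_i^{k+1}\ge-4\beta$. Thus $v_s$ then stays in $[o_s-4\beta,o_s+b_0+2\beta]$, a range of length less than $1/10$.

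For each $s$, delete that earliest step, if it exists, and all steps of the nonincreasing phase in which $\lfloor10v_s\rfloor$ changes. This removes $O(N(1+\Lambda))$ steps and leaves only stable intervals. ∎

### A.4. Proof of Proposition 1

Put $\tau_0=1/(10Q\sqrt N)$, and suppose that $V_k>\tau_0$ for all $k<n$, where $n\ge1$. By (A.5), (A.6) and the Cauchy–Schwarz inequality,

$$
\sum_{k<n}t_k\le\sqrt{nN\bar V^2/32}.
$$

The nondecreasing quantity $\mu_k+L\sum_{l<k}t_l$ therefore grows on $[0,n]$ by at most $\bar V+2L\sum_{k<n}t_k\le S^{O(1)}\sqrt n$. Delete the steps in which the integer part of its ratio to $\beta$ changes. This removes at most $S^{O(1)}\sqrt n$ steps and leaves slow intervals.

Lemma 3 splits these into stable intervals. Since $\log(1/\tau_0)=O(\Lambda+\log S)$, Lemma 2(b) bounds the length of each by $S^{O(1)}$. Hence $n\le S^{O(\log(2+\Lambda))}\sqrt n$, and there is an iteration

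$$
k_*\le S^{O(\log(2+\Lambda))}\qquad\text{with}\qquad V_{k_*}\le\tau_0 .
$$

For $\gamma>0$, the second bound in Lemma 3 gives $k_*\le S^{O(1)}/\delta^2$ in the same way.

By (A.5), (A.6) and the monotonicity of $F(x^k)$, all iterates with $k\ge k_*$ satisfy $\|x^k-x^*\|\le1/(40Q)$. As $h_s\le Q$ on their convex hull, each logit varies by at most $1/20$ from then on. Thus every interval $[k_*,k_1]$ is stable.

Lemma 2(b) now gives (ii), after absorbing $k_*$ and $O(T(\Lambda+\log S))=S^{O(1)}$ into $B$. By (ii) and (A.5), $F(x^k)$ decreases to $F(x^*)$.

Finally, let $k\ge k_*$ and $F(x^k)-F(x^*)>\epsilon$, with $\epsilon\in(0,1]$. For a sufficiently late $k_1$ we have $F(x^k)-F(x^{k_1})\ge\epsilon$, so Lemma 2(a) gives $k-k_*=O(T\log(S/\epsilon))$. For a large enough absolute constant $c$, this is the second inequality in (i). The first is (A.6). ∎

## Appendix B. Analysis of the worst-case instances

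In this appendix, $g_s$ denotes the partial derivative of $F$ itself. The common shift made in Section 2.1 affects neither the algorithm nor $V$.

### B.1. Proof of Proposition 2

*The instance.* Write $N=4n$, with $n$ even. Use indices $\pm s$ for $1\le s\le2n$, and orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{2n}$. Set

$$
y_{\pm s}=\pm1,\qquad z_{\pm s}=\pm\theta_s\mathbf e_0+2\mathbf e_s,
$$

where $\theta_s=1$ for the *central* pairs $s\le n$, and $\theta_s=8$ for the *remote* pairs $s>n$. Then $D^2=264$ and $\eta_{s,-s}=4C\theta_s^2$, while every other pair of distinct indices has $\eta\ge8C$. Let $\lambda\ge Cn$ solve $\lambda=Cn(1+16\sigma(-7\lambda))$.

Call $x$ *symmetric* if $x_{-s}=1-x_s$ for all $s$. Such points are feasible. Define the symmetric point $x^*$ by $x_s^*=1/2$ for central $s$ and $x_s^*=\sigma(-7\lambda)$ for remote $s$. At a symmetric point, direct substitution gives

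$$
g_s=-g_{-s}=a_s+\theta_s\psi,\qquad a_s=v_s-v_s^*,\qquad \psi=2C\sum_{s=1}^{2n}\theta_s(x_s-x_s^*).
$$

In particular, $x^*$ is optimal. At a symmetric point, the first index $i$ belongs to a pair maximizing $|g_s|$. If the second index is $-i$, the step preserves symmetry and sets $g_s=0$.

Two observations will be used repeatedly.

- If $i$ is central and $h_i\le5$, then the second index is $-i$. Indeed, $g_{-i}$ is maximal and $q_{i,-i}=4C+2h_i<q_{ij}$ for every other $j$.
- If $|a_r|\le1$ for all remote $r$, then $x_r\le3e^{-7Cn}$. Hence $\eta_{r,-r}\le h_r/10$, and the remote terms of $\psi$ sum in absolute value to at most $10^{-6}\max_{r>n}|a_r|$.

*An invariant.* Let $\rho=\max_{s\le n}|a_s|$. Consider symmetric points with $\rho\le10^{-2}$ and the following properties.

1. We have $a_s>0$ for $s\le n/2$ and $a_s<0$ for $n/2<s\le n$. In each of these two halves, the smallest $|a_s|$ is at least $0.999$ times the largest.
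2. We have $g_{s_0}=0$ for some central $s_0$.
3. The $g_r$ with $r>n$ have a common sign, and $7\rho\le|g_r|\le17\rho$.

We show that the algorithm then updates each remote pair once, updates one central pair, and restores properties 1–3.

Properties 2 and 3 give $|\psi|\le\rho$ and $|a_r|\le25\rho$ for remote $r$. Hence $|\sum_{s\le n}(x_s-1/2)|\le\rho/C$. For central $s$, the number $x_s-1/2=\frac12\tanh(a_s/2)$ lies between $0.999a_s/4$ and $a_s/4$. By property 1, the largest $|a_s|$ in either half is therefore at least $0.998\rho-8\rho/(nC)$. Consequently,

$$
0.99\rho\le|a_s|\le\rho\qquad\text{for all central }s. \tag{B.1}
$$

An update of a remote pair moves $a_r$ towards the current value of $-8\psi$ without passing it. During such updates, $|a_r|\le25\rho$ thus persists, and $\psi$ varies by at most $10^{-4}\rho$. Updated remote pairs have $|g_r|\le10^{-3}\rho$. The other remote pairs keep their common sign and have $|g_r|\ge6.99\rho$. Central pairs have $|g_s|\le2.001\rho$.

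As long as some remote pair has not been updated, the first index $i$ belongs to such a pair. We check that the second index is $-i$, whose score in Step 2 of the algorithm is at least $4g_i^2/(2.1h_i)$.

- If $g_j\le2.001\rho$, the score of $j$ is at most $(1.29g_i)^2/h_i$, which is smaller.
- Any other candidate $j\ne-i$ is remote and has the same label as $-i$. Thus $\zeta=g_{-i}-g_j=v_{-i}-v_j\ge0$. By (A.1) and $\eta_{ij}>\eta_{i,-i}$, the ratio of its score to that of $-i$ is less than $(1-\zeta/(2|g_i|))^2e^\zeta$. This is at most $1$, since $|g_i|\le1$.

After these $n$ steps, $\psi$ is within $10^{-4}\rho$ of $-a_{s_0}$. The next step therefore updates a central pair $s$ with largest $|a_s|$ in the half not containing $s_0$. By (B.1), $1.97\rho\le|g_s|\le2.001\rho$.

This step moves $a_s$ towards zero, and the absolute changes of $a_s$ and $\psi$ sum to $|g_s|$. Along the step $h_s\le4.01$, so $|a_s|$ decreases by at most

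$$
4.01|g_s|/(2C)\le4.1\rho/C\le10^{-3}|a_s|. \tag{B.2}
$$

Hence $\psi$ changes by between $1.96\rho$ and $2.001\rho$. Afterwards, the remote $g_r$ have a common sign and magnitudes in $[15.6\rho,16.1\rho]$. The new value of $\rho$ lies in $[0.999\rho,\rho]$, and properties 1–3 hold again.

*The rate.* Start from $a_s=\pm10^{-2}$ on the two central halves and $a_r=0$ on the remote pairs. Then $\psi=0$. The first step updates a central pair, obeys (B.2), and leaves $0.999\cdot10^{-2}\le|\psi|\le10^{-2}$. It thus establishes properties 1–3.

At most $1+k/n$ of the first $k$ steps are central. By (B.1) and (B.2), each of them multiplies $\Sigma=\sum_{s\le n}|a_s|$ by at least $1-4.2/(nC)\ge e^{-5/(nC)}$. Initially $\Sigma=n/100$. By (A.6) and the Cauchy–Schwarz inequality,

$$
F(x^k)-F(x^*)\ge\frac{\Sigma^2}{5n}\ge\frac n{50000}\exp\Big(-\frac{10(1+k/n)}{nC}\Big)\ge10^{-5}\exp\Big(-\frac{160k}{CN^2}\Big).\qquad∎
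$$

### B.2. Proof of Proposition 3

First take $\gamma=0$. Here $x_1+x_2+x_3=1$, $\omega=Rx_1+x_2$, and

$$
g=(v_1+R\omega,\ v_2+\omega,\ v_3).
$$

The optimum is interior, because $G'$ is infinite at the endpoints. Its three partial derivatives are equal, so $x_1^*<x_2^*<x_3^*$.

If $\omega^*\le1/3$, then $x_2^*\le1/3$ and $x_3^*\ge2/3$, which gives the contradiction $\omega^*=v_3^*-v_2^*\ge2\log2$. On the other hand, $F(x^*)\le F(0,0,1)=0$ gives $\omega^*\le\sqrt{6\log2}$. Thus $1/3<\omega^*<2.04$. Since $v_2^*<0$, we get $x_3^*<\sigma(2.04)<0.885$, and hence $x_2^*>0.057$.

By (A.6), every feasible point with $F(x)-F(x^*)\le8\cdot10^{-4}$ satisfies

$$
0.03\le x_2,x_3\le0.91,\qquad h_2,h_3\le35,\qquad 0.29\le\omega\le2.08 .
$$

If moreover $g_1=g_s$ for some $s\in\{2,3\}$, then $v_1=v_s-(R-z_s)\omega$, so

$$
e^{-3R}<x_1\le14e^{-0.29R}. \tag{B.3}
$$

The minimum of $F$ for fixed $x_3\in(0,1)$ is a convex, hence continuous, function of $x_3$. By (A.6), it takes the value $F(x^*)+8\cdot10^{-4}$ for some $x_3\in(x_3^*-0.1,x_3^*)$. Let $x^0$ be the corresponding minimizer. There $g_1=g_2$, so $\Lambda_0=O(R)$ by (B.3). Also $V_0\ge0.04$ by (A.5).

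Whenever $g_1\in\{g_2,g_3\}$, we have $V=|g_2-g_3|$, and index $1$ attains the minimum or the maximum of $g$. The tie-breaking rule therefore puts it in the working set, and after the step $g_1\in\{g_2,g_3\}$ again. Thus (B.3) holds at every iterate.

A step changes $v_1$ by at most $V_k$, so $t_k\le14e^{-0.29R}V_k$. It changes $g_2-g_3=v_2-v_3+\omega$ by at most $(35+R)t_k$. For $R\ge100$, it follows that

$$
V_{k+1}\ge\big(1-14(35+R)e^{-0.29R}\big)V_k\ge(1-e^{-R/5})V_k .
$$

Finally, all variables stay in $(e^{-3R},1-e^{-3R})$. The same sequence is therefore generated for every $\gamma\le e^{-3R}$. ∎
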